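\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\deq{\triangleq}
\def\dd{{\mathrm d}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\sX{{\mathsf X}}
\def\bdelta{{\boldsymbol{\delta}}}
\def\Lip{{\rm Lip}}

\title{The Wasserstein-Matrix Concentration Inequality:\\ a Short Proof via Midpoint Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz function of weakly dependent random variables rarely strays far from its mean. For finite products of Polish spaces with bounded metrics, Kontorovich and Raginsky expressed this principle as a Gaussian tail bound in terms of Wasserstein matrices. The sharp constant in their bound comes from Hoeffding's lemma, whose usual proofs estimate the second derivative of a logarithmic moment-generating function. We give a self-contained proof of their theorem, with the same hypotheses and constants, that does without this analysis. The classical iteration over the coordinates is kept, but each step becomes a single line: center at the midpoint of the range, apply a one-variable inequality of Delyon, and use $1+u\le e^u$. The only calculus needed is one derivative of one explicit function.
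\end{abstract}

\section{Introduction}

Concentration inequalities turn bounds on the influence of individual random variables into bounds on the fluctuations of a function of all of them. For independent variables, the model result is McDiarmid's inequality \cite{mcdiarmid}, which builds on the work of Hoeffding \cite{hoeffding} and Azuma \cite{azuma}. Accounts of this theory can be found in \cite{blm,rs}.

Under dependence, a variable also acts on the function indirectly, by changing the law of the other variables. Marton \cite{marton} controlled this effect for contracting Markov chains by a transportation argument. Martingale arguments were later given by K\"ulske \cite{kulske} under Dobrushin's condition, by Chazottes et al.\ \cite{cckr} in terms of couplings, and by Kontorovich and Ramanan \cite{kram} in terms of mixing coefficients. Kontorovich and Raginsky \cite[Thm.~4.2]{kr} brought bounds of these three kinds under one theorem, valid for bounded coordinate metrics and phrased in terms of F\"ollmer's \textit{Wasserstein matrices} \cite{follmer}. Their proof constructs predictable envelopes for the Doob martingale differences and then quotes the Azuma--Hoeffding inequality, which rests on Hoeffding's lemma. This route through Hoeffding's lemma is the simplest earlier one that we know, and it is still the one taken in recent work such as \cite{li}.

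This note gives a simpler proof of that theorem, quoting no concentration result. Its one ingredient is the inequality
\begin{align}\label{eq:delyon}
e^{y-y^2/6}\le 1+y+y^2/3,\qquad y\in\R,
\end{align}
which we prove by a single differentiation. It is due to Delyon \cite[Prop.~12]{delyon}, who used it for self-normalized martingale bounds; see also Bercu and Touati \cite[App.~A]{bt}. In those bounds it is applied to variables of mean zero. Our observation is that, if a bounded variable is centered at the \textit{midpoint of its range} instead, then \eqref{eq:delyon} gives Hoeffding's sharp constant at once. We have not seen this derivation elsewhere. The two outer steps of the proof, successive conditioning and Markov's inequality, are classical and unchanged. What we simplify is the one-step estimate, which is where the difficulty of the theorem lies.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:known} recalls the existing arguments for comparison. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:action} treats product measures, blocks, and a variant for unbounded metrics under moment assumptions, and Section~\ref{sec:open} raises two questions.

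\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Product spaces}

We work in the setting of \cite{kr}. Let $T=[n]\deq\{1,\ldots,n\}$. For $i\in T$, let $\sX_i$ be a Polish space with a jointly Borel measurable metric $\rho_i$, which need not generate the topology, and let $\|\rho_i\|\deq\sup\rho_i$ be its diameter. The product $\sX=\sX_1\times\cdots\times\sX_n$ carries the metric $\rho(x,z)\deq\sum_i\rho_i(x_i,z_i)$, and $\Lip(\sX,\rho)$ denotes the measurable $\rho$-Lipschitz functions on $\sX$. We write $x^I=(x_i)_{i\in I}$ and $[i,n]=\{i,\ldots,n\}$. Throughout, $X$ is a random element of $\sX$ with an arbitrary Borel law $\mu$.

\subsection{Markov kernels and Wasserstein matrices}

The \textit{local oscillations} of $f:\sX\to\R$ are the entries
\[
\delta_i(f)\deq\sup\left\{\frac{|f(x)-f(z)|}{\rho_i(x_i,z_i)}:\ x_j=z_j\text{ for all }j\ne i\right\}
\]
of a vector $\bdelta(f)$, where $0/0=0$. For a Markov kernel $K$ on $\sX$, put $Kf(x)\deq\int f(y)K(x,\dd y)$. A nonnegative matrix $V$ is a \textit{Wasserstein matrix} for $K$ if
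\[
\delta_i(Kf)\le\sum_{j\in T}V_{ij}\delta_j(f),\qquad \forall i\in T,\ f\in\Lip(\sX,\rho).
\]

Fix versions of the regular conditional laws of $\mu$. The kernels of interest keep the first $i-1$ coordinates and resample the others:
\[
K^{(i)}(x,\dd y)\deq\delta_{x^{[i-1]}}(\dd y^{[i-1]})\otimes\mu^{[i,n]}(\dd y^{[i,n]}|x^{[i-1]}),\qquad i\in T,
\]
and $K^{(n+1)}$ is the identity kernel. Thus $K^{(i)}f$ depends only on $x^{[i-1]}$, and $K^{(i)}f(X)$ is a version of $\E_\mu[f(X)|X^{[i-1]}]$.

\section{The one-step estimate and its known proofs}\label{sec:known}

Nothing in this section is used in our proof. Hoeffding's lemma states that a random variable $U$ with values in an interval of length $c$ satisfies
\begin{align}\label{eq:hoeffding}
\E e^{\lambda(U-\E U)}\le e^{\lambda^2c^2/8},\qquad\forall\lambda\in\R.
\end{align}
Convexity and the bound $|U-\E U|\le c$ quickly give $\cosh(\lambda c)\le e^{\lambda^2c^2/2}$ on the right-hand side, which loses a factor of four in the exponent. There are two standard ways to reach $1/8$.

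The first, from \cite{hoeffding} (see also \cite[Lemma~2.2.1]{rs}), reduces $U$ to a two-point law by convexity. A change of variables leads to the two-parameter function $\log(1-p+pe^u)-pu$. One differentiates it twice in $u$, bounds the result uniformly in $p$ and $u$, and applies Taylor's theorem.

The second \cite[Lemma~2.2]{blm} differentiates $\log\E e^{\lambda U}$ twice under the expectation. One identifies the result as the variance of $U$ under an exponentially tilted law, bounds this variance by the squared distance to the midpoint, and again applies Taylor's theorem.

Marton's transportation argument \cite{marton} replaces \eqref{eq:hoeffding} by its dual form, Pinsker's inequality. That inequality needs a proof of its own, and the argument also uses couplings and the chain rule for relative entropy.

\section{The midpoint argument}\label{sec:proof}

We begin with \eqref{eq:delyon}, in the form in which it will be applied.

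\begin{lemma}[Delyon]\label{lem:scalar}
If $y\in\R$ and $s\ge y^2$, then $e^y\le e^{s/6}(1+y+s/3)$.
\end{lemma}

\begin{proof}
The function $h(y)\deq(1+y+y^2/3)\,e^{y^2/6-y}$ has derivative
\[
h'(y)=\Big[1+\frac{2y}{3}+\Big(1+y+\frac{y^2}{3}\Big)\Big(\frac y3-1\Big)\Big]e^{y^2/6-y}=\frac{y^3}{9}\,e^{y^2/6-y},
\]
which has the sign of $y$. Hence $h\ge h(0)=1$, which is \eqref{eq:delyon}. Replacing $y^2$ by $s$ in \eqref{eq:delyon} can only lower the left side and raise the right side.
\end{proof}

\begin{theorem}[Kontorovich--Raginsky]\label{thm:main}
Suppose that $\|\rho_i\|<\infty$ for all $i\in T$. Let $V^{(i)}$ be a Wasserstein matrix for $K^{(i)}$, $1\le i\le n+1$, and put $\Gamma_{ij}\deq\|\rho_i\|V^{(i+1)}_{ij}$. Then, for all $f\in\Lip(\sX,\rho)$ and $t\ge0$,
\begin{align}\label{eq:main}
\PP_\mu\Big\{|f(X)-\E_\mu f|\ge t\Big\}\le2\exp\left(-\frac{2t^2}{\|\Gamma\bdelta(f)\|^2_{\ell^2(T)}}\right).
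\end{align}
If the denominator vanishes, the right side is read as $0$ for $t>0$ and as $2$ for $t=0$.
\end{theorem}

\begin{proof}
Put $g_i\deq K^{(i+1)}f$, so that $g_0=\E_\mu f$ and $g_n=f$. These functions are bounded, because $\rho$ is. For $i\in T$, the function $g_i$ depends only on $x^{[i]}$, and a change of $x_i$ moves it by at most
\[
\|\rho_i\|\,\delta_i(g_i)\le(\Gamma\bdelta(f))_i\deq c_i.
\]

Fix $\lambda\in\R$, $i\in T$ and $x\in\sX$, and let $\E$ denote expectation under $K^{(i)}(x,\cdot)$. Under this law the first $i-1$ coordinates are constant, so $g_i$ stays in an interval of length $c_i$. Let $m$ be its midpoint. Then $Y\deq\lambda(g_i-m)$ satisfies $Y^2\le s\deq\lambda^2c_i^2/4$. By Lemma~\ref{lem:scalar} and $1+u\le e^u$,
\begin{align}\label{eq:key}
\E e^Y\le e^{s/6}\,(1+\E Y+s/3)\le e^{\E Y+s/2}.
\end{align}
The factor $e^{-\lambda m}$ cancels from the two ends, leaving
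\[
K^{(i)}e^{\lambda g_i}(x)\le\exp\big(\lambda K^{(i)}g_i(x)+\lambda^2c_i^2/8\big).
\]
By the tower property, $K^{(i)}g_i=g_{i-1}$ $\mu$-a.s. Integrating over $x$ therefore gives $\E_\mu e^{\lambda g_i}\le e^{\lambda^2c_i^2/8}\,\E_\mu e^{\lambda g_{i-1}}$, and these $n$ inequalities combine to
\[
\E_\mu e^{\lambda(f-\E_\mu f)}\le e^{\lambda^2v/8},\qquad v\deq\sum_{i\in T}c_i^2=\|\Gamma\bdelta(f)\|^2_{\ell^2(T)}.
\]
By Markov's inequality, each of the two tails in \eqref{eq:main} is at most $e^{-\lambda t+\lambda^2v/8}$ for every $\lambda\ge0$. Take $\lambda=4t/v$, or let $\lambda\to\infty$ if $v=0$.
\end{proof}

Line \eqref{eq:key} does the work of either argument in Section~\ref{sec:known}, and it uses only the linearity and monotonicity of expectation. There is no reduction to two-point laws, change of measure, differentiation under the integral, variance bound or Taylor remainder. The envelopes of \cite{kr} are not needed either. Since $m$ cancels before we integrate over $x$, it need not even be chosen measurably.

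\begin{remark}
The coefficients in \eqref{eq:delyon} do not have to be guessed. An inequality $e^{y-ay^2}\le1+y+by^2$ with $a,b\ge0$ would put $(a+b)s$ in place of $s/2$ in \eqref{eq:key}, so we want $b=\frac12-a$. Since
\[
e^{y-ay^2}=1+y+\big(\tfrac12-a\big)y^2+\big(\tfrac16-a\big)y^3+O(y^4),
\]
the cubic term forces $a=\frac16$. The choice of center matters as well. If $m$ were the mean, then $Y^2$ could be close to $\lambda^2c_i^2$, and the term $Y^2/6$ alone could exceed the target $\lambda^2c_i^2/8$.
\end{remark}

\begin{remark}
Besides Delyon's inequality, two earlier ideas are close to \eqref{eq:key}. The first is to apply a pointwise bound to a variable that is not centered at its mean, and to recover the mean through $1+u\le e^u$. This appears in Catoni \cite{catoni} and in the empirical Bernstein bound of Howard et al.\ \cite[Thm.~4]{howard}. The second is the exact maximum of $\log\E e^{Y-\E Y}$ over $|Y|\le r$, namely
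\[
\log\frac{\sinh r}{r}+(r\coth r-1).
\]
This is the logarithm of Specht's ratio \cite{specht}, and it underlies Rio's refinement of McDiarmid's inequality \cite{rio}. Its two terms are at most $r^2/6$ and $r^2/3$. Line \eqref{eq:key} reaches the same split without solving the extremal problem or estimating hyperbolic functions.
\end{remark}

\section{The midpoint argument in action}\label{sec:action}

\subsection{Product measures and blocks}

If $\mu$ is a product measure, then $K^{(i)}$ averages the last coordinates against a fixed law, so the identity is a Wasserstein matrix for it. With $\rho_i(x_i,z_i)=\alpha_i{\bf 1}\{x_i\ne z_i\}$ and $f$ $1$-Lipschitz, \eqref{eq:main} gives McDiarmid's bound $2\exp(-2t^2/\sum_i\alpha_i^2)$.

This special case shows that the one-step estimate is unavoidable. Let $U$ have mean zero and lie in an interval of length $c>0$, and let $S_n$ be a sum of $n$ independent copies of $U$. For $\lambda>0$, the tail bound alone gives
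\[
(\E e^{\lambda U})^n\le1+\int_0^{nc}\lambda e^{\lambda t}\,\PP\{S_n\ge t\}\,\dd t\le1+2\lambda nc\,e^{n\lambda^2c^2/8}.
\]
Taking $n$th roots, letting $n\to\infty$, and repeating with $-U$, we recover \eqref{eq:hoeffding}. Thus any proof of Theorem~\ref{thm:main} also yields Hoeffding's lemma with its sharp constant.

The block version \cite[Thm.~4.4]{kr} needs no separate argument. Given a partition $T_1,\ldots,T_k$ of $T$, apply Theorem~\ref{thm:main} to the $k$ coordinate spaces $\prod_{i\in T_j}\sX_i$ with the metrics $\sum_{i\in T_j}\rho_i$.

\subsection{Unbounded metrics}

Because Lemma~\ref{lem:scalar} holds pointwise, $s$ may be random. This gives the following variant of Delyon's self-normalized bound \cite[Thm.~4]{delyon}, in which diameters are replaced by distances to predictions of the coordinates.

\begin{theorem}\label{thm:unbounded}
Let the metrics $\rho_i$ be possibly unbounded, and suppose that every function in $\Lip(\sX,\rho)$ is integrable under every $K^{(i)}(x,\cdot)$. Let $V^{(i)}$ be a Wasserstein matrix for $K^{(i)}$, $1\le i\le n+1$. For $i\in T$, let $Z_i$ be an $\sX_i$-valued measurable function of $X^{[i-1]}$ such that $R_i\deq\rho_i(X_i,Z_i)$ is square-integrable. For $f\in\Lip(\sX,\rho)$, put
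\[
\ell_i\deq\sum_{j\in T}V^{(i+1)}_{ij}\delta_j(f),\qquad
Q\deq\frac13\sum_{i\in T}\ell_i^2\Big(R_i^2+2\,\E_\mu\big[R_i^2\big|X^{[i-1]}\big]\Big).
\]
Then, for all $t\ge0$ and $q>0$,
\[
\PP_\mu\Big\{|f(X)-\E_\mu f|\ge t,\ Q\le q\Big\}\le2e^{-t^2/(2q)}.
\]
\end{theorem}

\begin{proof}
Write $\E_i$ for expectation given $X^{[i-1]}$. Regard $g_i=K^{(i+1)}f$ as a function of $i$ coordinates, and set
\[
Y_i\deq\lambda\big(g_i(X^{[i]})-g_i(X^{[i-1]},Z_i)\big),\qquad s_i\deq\lambda^2\ell_i^2R_i^2\ge Y_i^2.
\]
Both variables are integrable, and Lemma~\ref{lem:scalar} gives
\[
\E_ie^{Y_i-s_i/6}\le1+\E_iY_i+\E_is_i/3\le e^{\E_iY_i+\E_is_i/3}.
\]
Hence $L_i\deq\exp(Y_i-\E_iY_i-s_i/6-\E_is_i/3)$ is a function of $X^{[i]}$ with $\E_iL_i\le1$, and so $\E_\mu[L_1\cdots L_n]\le1$. Since $Y_i-\E_iY_i=\lambda(g_i-g_{i-1})$ a.s.,
\[
L_1\cdots L_n=\exp\big(\lambda(f(X)-\E_\mu f)-\lambda^2Q/2\big).
\]
Now apply Markov's inequality with $\lambda=\pm t/q$.
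\end{proof}

\section{Open questions}\label{sec:open}

We have not settled the following two questions about the reach of the argument.
\begin{itemize}
\item \textbf{Distribution-dependent constants.} The constant in \eqref{eq:hoeffding} can be improved when the mean is near an end of the range (see \cite{rs}). Bercu and Touati \cite{bt} embed \eqref{eq:delyon} in a one-parameter family. How much of the improvement can be had by choosing that parameter together with the center $m$?
\item \textbf{One-sided Lipschitz conditions.} Kontorovich and Raginsky \cite[Sec.~6]{kr} ask for Wasserstein-matrix bounds for functions whose Lipschitz coefficients depend on the configuration. Lemma~\ref{lem:scalar} allows a random $s$, but such coefficients also depend on coordinates not yet revealed. Is there a comparably short argument in that setting?
\end{itemize}

\end{document}
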